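# A short proof of the approximation ability of efficient hinging hyperplanes neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short and self-contained proof is given that efficient hinging hyperplanes (EHH) neural networks approximate every continuous function on the unit cube uniformly. The original proof, by Xu, Tao, Li, Xi, Suykens and Wang, relies on a representation theorem for piecewise linear functions on a simplicial partition. Here that theorem is replaced by one observation: rounding all inputs of an EHH neuron to a grid has the same effect as rounding its output. Averaging over the rounding threshold shows that a network which matches a function on the grid is, everywhere, a mean of nearby values of that function. The network and the error bound are those of the original proof.

## 1 Introduction

In black-box identification of a nonlinear system, an unknown map from regressors to outputs is sought within a chosen model class. A first requirement on the class is universal approximation: it should contain arbitrarily accurate approximations of every continuous map on a compact domain.

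The efficient hinging hyperplanes (EHH) neural network of Xu et al. [14] is a piecewise linear (PWL) model designed for this task. Its neurons are minima of hinges $\max\{0,x_i-\beta\}$ in distinct input variables. Inside the hidden layer, variables are never negated, rescaled or added together. These restrictions make the network interpretable, but they also prevent a direct use of the standard approximation theorems for neural networks.

The main theorem of [14], Theorem 3, states that EHH networks are nevertheless universal approximators on $[0,1]^n$. Its central step is quoted from Julián, Desages and Agamennoni [6]. The proof below uses only the invertibility of a triangular matrix, elementary properties of the floor function, and uniform continuity.

Section 2 reviews the earlier arguments and the origin of the ideas used here. Section 3 describes the network, proves the theorem and compares the proof with the simplicial one. Section 4 concludes.

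*Notations.* Vectors are bold, $x_i$ is the $i$-th entry of $\mathbf{x}$, and $\mathbf{e}_i$ is the $i$-th unit vector. The inequality $\mathbf{j}\ge\mathbf{k}$ is meant entrywise, and $\lfloor u\rfloor$ is the largest integer not exceeding $u$. For $f:[0,1]^n\to\mathbb{R}$, the modulus of continuity is
$$
\omega_f(h)=\sup\{|f(\mathbf{x})-f(\mathbf{y})| : \mathbf{x},\mathbf{y}\in[0,1]^n,\ \|\mathbf{x}-\mathbf{y}\|_\infty\le h\}.
$$

## 2 Review of approximation in the HH family

Breiman's hinging hyperplanes (HH) model [3] is a linear combination of maxima of two affine functions. Wang and Sun [11] allowed more functions in each maximum, and thereby represented all continuous PWL functions. The adaptive hinging hyperplanes (AHH) model [13] uses minima of the univariate hinges $\max\{0,\pm(x_i-\beta)\}$, and the EHH network keeps only the sign $+$. A survey is given in [10].

The approximation proof in [14] follows the one for the AHH model. With equally spaced offsets and full connection, the neurons are the basis functions of the high-level canonical PWL representation of [6]. Written out, this route has four parts:

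1. The cube is partitioned into small simplices.
2. Every neuron is affine on every simplex.
3. The weights can be chosen to match $f$ at all vertices.
4. The error on a simplex is bounded through barycentric coordinates.

Another route starts from linear box splines [2], which are the hat functions of this partition. Goujon, Campos and Unser [4] relate them to shifts of a ReLU-like function. To obtain the EHH theorem in that way, one also has to treat the boundary of the cube, where shifts with negative offsets occur.

The proof below keeps the basis and the grid interpolation (part 3) from [6,14]. Its other ingredients also have classical sources. Averaging over one threshold shared by all coordinates defines the Lovász extension [8], or Choquet integral; see [1, Section 3.1]. When the grid is $\{0,1\}^n$, formula (7) below is the known equality between that integral and its expansion in minima of coordinates [9, Section 2]. Versions of this interpolation for larger lattices are studied in [5], and averaging along the diagonal is also how linear box splines are built [2]. The commutation of minima and maxima with nondecreasing maps underlies threshold decomposition in filtering [12].

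What this paper contributes is the use of that commutation on the EHH neurons, over the whole cube at once. It makes parts 1, 2 and 4 unnecessary.

## 3 Efficient hinging hyperplanes neural network

### 3.1 Network structure

The hidden layer of an EHH network [14] is an ordered list of neurons of two kinds.

- A *source node* outputs $\max\{0,x_i-\beta\}$ for one input variable $x_i$ and an offset $\beta\in[0,1)$.
- An *intermediate node* outputs the minimum of two earlier neurons (Rule 1 of [14]) that have no input variable in common (Rule 2).

The network output is a constant plus a weighted sum of all the neurons.

Fix an integer $q\ge1$ and let $\mathcal{K}=\{0,1,\ldots,q\}^n$. The points $\mathbf{j}/q$ with $\mathbf{j}\in\mathcal{K}$ are called *grid points*. Put $B_{\mathbf{0}}=1$ and
$$
B_{\mathbf{k}}(\mathbf{x})=\min_{i:\,k_i\ge1}\ \max\Big\{0,\ x_i-\frac{k_i-1}{q}\Big\},\qquad \mathbf{k}\in\mathcal{K}\setminus\{\mathbf{0}\}. \tag{1}
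$$

If $\mathbf{k}$ has one nonzero entry, $B_{\mathbf{k}}$ is a source node. If it has more, write $\mathbf{k}=\mathbf{k}'+\mathbf{k}''$ with nonzero vectors of disjoint supports. Then $B_{\mathbf{k}}=\min\{B_{\mathbf{k}'},B_{\mathbf{k}''}\}$. Both rules therefore hold when the neurons are listed by increasing number of variables, and
$$
f_{\mathrm{EHH}}(\mathbf{x})=\sum_{\mathbf{k}\in\mathcal{K}}\alpha_{\mathbf{k}}B_{\mathbf{k}}(\mathbf{x}) \tag{2}
$$
is an EHH network for any real weights $\alpha_{\mathbf{k}}$. This is the fully connected network of [14]. It has $(q+1)^n$ neurons, counting the constant.

### 3.2 Approximation ability of EHH neural networks

**Theorem 1.** *Let $f$ be continuous on $[0,1]^n$. For each $q\ge1$, exactly one choice of weights makes the network (2) agree with $f$ at all grid points, and for these weights*
$$
|f(\mathbf{x})-f_{\mathrm{EHH}}(\mathbf{x})|\le\omega_f(1/q),\qquad \mathbf{x}\in[0,1]^n. \tag{3}
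$$
*In particular, for every $\varepsilon>0$ some EHH network satisfies $|f-f_{\mathrm{EHH}}|<\varepsilon$ throughout $[0,1]^n$.*

**Proof.** *On the grid.* By (1), $B_{\mathbf{k}}(\mathbf{j}/q)$ is nonzero if and only if $\mathbf{j}\ge\mathbf{k}$. With $\mathcal{K}$ in lexicographic order, the square matrix $[B_{\mathbf{k}}(\mathbf{j}/q)]_{\mathbf{j},\mathbf{k}\in\mathcal{K}}$ is thus triangular with nonzero diagonal. So there are unique weights for which $f_{\mathrm{EHH}}=f$ at all grid points.

*Off the grid.* For $t\in[0,1)$ and $u\in\mathbb{R}$, define the rounding
$$
r_t(u)=\frac{\lfloor qu+t\rfloor}{q}.
$$
As a function of $t$, the numerator equals $\lfloor qu\rfloor+1$ on an interval of length $qu-\lfloor qu\rfloor$, and $\lfloor qu\rfloor$ elsewhere. Hence
$$
\int_0^1 r_t(u)\,dt=u. \tag{4}
$$

The map $r_t$ is nondecreasing, so it commutes with $\min$ and $\max$. It fixes $0$ and $1$, and it commutes with subtracting an integer multiple of $1/q$. Nothing else occurs in the definition of $B_{\mathbf{k}}$. Applying $r_t$ to vectors entrywise, we therefore have
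$$
B_{\mathbf{k}}(r_t(\mathbf{x}))=r_t(B_{\mathbf{k}}(\mathbf{x})),\qquad \mathbf{k}\in\mathcal{K}. \tag{5}
$$
Integrating (5) by means of (4) and summing with the weights $\alpha_{\mathbf{k}}$ gives
$$
f_{\mathrm{EHH}}(\mathbf{x})=\int_0^1 f_{\mathrm{EHH}}(r_t(\mathbf{x}))\,dt. \tag{6}
$$

For $\mathbf{x}\in[0,1]^n$, the point $r_t(\mathbf{x})$ is a grid point, where $f_{\mathrm{EHH}}$ and $f$ agree. Thus
$$
f_{\mathrm{EHH}}(\mathbf{x})=\int_0^1 f(r_t(\mathbf{x}))\,dt. \tag{7}
$$
Since $\|r_t(\mathbf{x})-\mathbf{x}\|_\infty\le1/q$, the integrand is within $\omega_f(1/q)$ of $f(\mathbf{x})$, which proves (3). Finally, $f$ is uniformly continuous, so $\omega_f(1/q)<\varepsilon$ for large $q$. ∎

**Remark 1.** All the integrands are step functions of $t$, so the integrals are finite weighted means. For example, take $n=q=2$ and $\mathbf{x}=(0.4,0.6)$. As $t$ increases, $r_t(\mathbf{x})$ takes the values $(0,\frac12)$, $(\frac12,\frac12)$ and $(\frac12,1)$ on intervals of lengths $0.2$, $0.6$ and $0.2$. At these points the neuron
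$$
B_{(1,2)}(\mathbf{x})=\min\{\max\{0,x_1\},\max\{0,x_2-\tfrac12\}\}
$$
equals $0$, $0$ and $\frac12$. The weighted mean is $0.1$, which is its value at $\mathbf{x}$. The same $t$ must be used in every coordinate: independent thresholds would give $0.08$.

### 3.3 Rounding versus simplicial partition

The proof of Theorem 1 involves no simplices. The proof in [14], however, bounds the error by the oscillation of $f$ on a simplex. This subsection shows that the bound in that form, and the simplicial interpolation itself, follow from (7).

For $\mathbf{m}\in\{0,\ldots,q-1\}^n$ and a permutation $\pi$ of $\{1,\ldots,n\}$, let
$$
\Delta=\{(\mathbf{m}+\boldsymbol{\theta})/q : 1\ge\theta_{\pi(1)}\ge\cdots\ge\theta_{\pi(n)}\ge0\}.
$$
These are the simplices of the standard partition of the cube with step $1/q$ [7]. The vertices of $\Delta$ are
$$
\mathbf{v}_p=(\mathbf{m}+\mathbf{e}_{\pi(1)}+\cdots+\mathbf{e}_{\pi(p)})/q,\qquad p=0,\ldots,n.
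$$

**Corollary 2.** *The network of Theorem 1 is affine on each $\Delta$, and*
$$
|f(\mathbf{x})-f_{\mathrm{EHH}}(\mathbf{x})|\le\max_{\mathbf{y},\mathbf{z}\in\Delta}|f(\mathbf{y})-f(\mathbf{z})|,\qquad \mathbf{x}\in\Delta.
$$

**Proof.** Let $\mathbf{x}=(\mathbf{m}+\boldsymbol{\theta})/q\in\Delta$. Put $s_0=1$, $s_{n+1}=0$, and $s_p=\theta_{\pi(p)}$ for $1\le p\le n$. The value $r_t(x_i)$ is $(m_i+1)/q$ if $t\ge1-\theta_i$, and $m_i/q$ otherwise. Hence $r_t(\mathbf{x})=\mathbf{v}_p$ for $1-s_p\le t<1-s_{p+1}$, and (7) becomes
$$
f_{\mathrm{EHH}}(\mathbf{x})=\sum_{p=0}^n(s_p-s_{p+1})f(\mathbf{v}_p).
$$
The coefficients are affine in $\mathbf{x}$, are nonnegative, and sum to $1$. Both claims follow. ∎

## 4 Conclusions

The universal approximation theorem for EHH networks follows from two properties of the neurons: their values on the grid form an invertible triangular matrix, and they commute with rounding. The proof works in every dimension and obeys both connection rules. It uses the same offsets and the same number of neurons as [14], and gives the same error bound. The simplicial representation on which the earlier proof depends is obtained as a consequence.
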